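# How Well Conditioned Can an Energy GNN Be? An Adversary Bound with Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy graph neural networks (GNNs) tolerate asynchronous inference because their embeddings minimize a convex sum of local terms, but how fast they converge depends on the condition number of that sum. We show that the task itself limits this number. To each function $f$ of $n$ finite-valued node features we associate a quantity $\mathcal A(f)$, obtained by adding a "friction" term to the positive-weight adversary bound of quantum query complexity. On a graph of bounded degree, every energy GNN that computes $f$ on all inputs with constant relative margin has condition number $\Omega(\mathcal A(f))$, whatever its width. On every connected graph of diameter $D$, an energy with node identifiers and unrestricted convex local terms achieves $O(D^2\mathcal A(f))$. For bounded degree and logarithmic diameter, this determines the optimal condition number of every task up to a factor $O(\log^2 n)$. We obtain nearly matching bounds on the worst-case duration of "hogwild" inference when the step size is inversely proportional to the delay bound. The value of $\mathcal A$ is $\Theta(\sqrt n)$ for OR and $\Theta(n)$ for parity and exact sums. Quadratic energies need at least the squares of these values.

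## 1 Introduction

Agents in a decentralized system often have to agree on a global property of their measurements without sharing a clock. Solodova et al. (2025) proposed implicitly-defined GNNs for this setting. In their *energy GNN*, the embeddings minimize a strongly convex energy, and agents find the minimizer by exchanging possibly stale gradients. The local terms are input-convex networks. In experiments these outperform the quadratic energies of earlier optimization-based GNNs.

The convergence guarantee for this architecture is asymptotic, and its authors list the condition number among the quantities that are hard to control. One might hope that wider embeddings or more expressive local terms would remove the difficulty. The familiar obstructions leave room for this hope. Arguments based on distance give only polylogarithmic bounds when the diameter is logarithmic, and arguments based on communication bottlenecks disappear at large width.

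In this work we determine how far such improvements can go when different answers must be separated by a constant fraction of the embedding norm. We introduce a quantity $\mathcal A(f)$ that depends only on the task. It bounds the condition number and the inference time from below on every graph of bounded degree. A construction attains it up to a factor depending on the diameter.

We then evaluate $\mathcal A$ for all symmetric functions of binary features and for a family of pointer-following tasks. The outcome is mixed for energy GNNs. General convex terms give a quadratic improvement in conditioning over quadratic terms for OR, parity and exact sums. Yet at constant margin no convex energy computes parity in $o(n)$ gradient steps on a bounded-degree expander, where a fixed-point GNN of width two needs $O(\log n)$.

## 2 Preliminaries

### 2.1 Optimization-based GNNs

Fix a connected graph on nodes $1,\dots,n$, with $n\ge2$ and diameter $D$. Node $i$ has a feature $x_i$ in a finite alphabet $\Sigma$ and an embedding $h_i$ of any finite dimension. Write $H=(h_1,\dots,h_n)$. Norms are Euclidean unless stated otherwise. We consider energies
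$$E_x(H)=\Psi(H)+\sum_{i=1}^n e_i(H_{N_i};x_{N_i}),\tag{1}$$
where $\Psi$ and the $e_i$ are convex in $H$. The sets $N_i$ satisfy $i\in N_i$, $\;j\in N_i\Leftrightarrow i\in N_j$, and $|N_i|\le d$. Every $E_x$ is $\mu$-strongly convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz. The *condition number* is $\kappa=L/\mu$.

An *energy GNN* has $\Psi=0$ and $N_i$ equal to the closed neighborhood of $i$, so $d$ is the maximum degree plus one. We call an energy *node-wise* if it can be written as (1) with $d=1$. The graph signal denoising energies discussed by Solodova et al. are node-wise on every graph, with their Laplacian term in $\Psi$. The functions $e_i$ may differ between nodes, which amounts to providing identifiers.

### 2.2 Computing with a Margin

A *task* is a nonconstant function $f:\Sigma^n\to Y$ with $Y$ finite. Let $H^x$ minimize $E_x$, and let $R=\max_x\|H^x\|$. The energy *computes $f$ with margin $\gamma>0$* if $R>0$ and
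$$\|H^x-H^y\|\ge\gamma R\qquad\text{whenever } f(x)\ne f(y).\tag{2}$$
Necessarily $\gamma\le2$. The condition is scale invariant and assumes nothing about the form of the readout. It holds, for example, if changing the answer moves each node's embedding by $\gamma$ times the root mean square size $R/\sqrt n$.

An iteration *settles at time $t$* if $\|H(t)-H^x\|\le\gamma R/8$ for every $x$ and every initial state of norm at most $R$.

### 2.3 Partially Asynchronous Inference

We use the hogwild iteration of Solodova et al. for energy GNNs. A *schedule* with delay bound $B$ updates every node at least once in any $B$ consecutive times. An update of node $i$ at time $t$ is
$$h_i(t+1)=h_i(t)-\alpha\sum_{j\in N_i}\nabla_{h_i}e_j(\hat H^{i,j,t};x_{N_j}).\tag{3}$$
Each block of $\hat H^{i,j,t}$ is a value that this block held at some time in $[t-2B,t]$. The factor two accounts for the delay in reaching $j$ and the delay from $j$ to $i$. We set $H(t)=H(0)$ for $t<0$.

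## 3 Adversary Bounds with and without Friction

Let $\Delta(x,y)=\{i:x_i\ne y_i\}$, and let $[\,\cdot\,]$ denote an indicator. The positive-weight adversary bound of Ambainis (2002), in its minimax form (Laplante and Magniez, 2004; Špalek and Szegedy, 2006), is
$$\operatorname{Adv}(f)=\min_{p}\ \max_{f(x)\ne f(y)}\Big(\sum_{i\in\Delta(x,y)}\sqrt{p_x(i)p_y(i)}\Big)^{-1}.$$
Here $p_x$ is a probability distribution on the nodes for each input $x$.

**Definition 3.1 (Adversary bound with friction).** Let $1/\mathcal A(f)$ be the largest $\lambda$ for which there are vectors $u_x,v_x\in\mathbb R_{\ge0}^n$ of norm at most one, and reals $\psi_x$, such that for all $x,y\in\Sigma^n$
$$\sum_{i\in\Delta(x,y)}v_x(i)u_y(i)+\psi_y-\psi_x\ \ge\ \|v_x-v_y\|^2+\lambda\,[f(x)\ne f(y)].\tag{4}$$

The maximum is attained, since (4) bounds the differences $\psi_y-\psi_x$. Taking every entry of $u$ and $v$ equal to $1/\sqrt n$ and $\psi=0$ shows that $\mathcal A(f)\le n$.

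One can think of $v_x(i)$ as the force held at node $i$, of $u_y(i)$ as its displacement, and of $\psi_x$ as stored energy. Changing features releases work only at the nodes that changed. That work must pay for moving the answer. It must also pay for rearranging the forces, which is the friction term $\|v_x-v_y\|^2$.

**Proposition 3.2.** *Every task satisfies $1\le\operatorname{Adv}(f)\le\mathcal A(f)=O(\operatorname{Adv}(f)^2)$.*

The proof is in Appendix D. Section 5 shows that the lower end is attained and that the exponent two cannot be reduced.

## 4 The Cost of Energy GNN Inference

### 4.1 Lower Bounds

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let an energy of the form (1) compute $f$ with margin $\gamma$, and put $Q=c\,\gamma^4d^{-6}\mathcal A(f)$.*

*(a) The condition number is at least $Q$.*

*(b) If synchronous gradient descent with step size $0<\alpha\le2/L$ settles after $T$ steps, then $T\ge Q/(\alpha L)$.*

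*(c) Suppose the energy is an energy GNN and $0<\alpha\le1/(8Bd^2L)$. Under any schedule with delay bound $B$, iteration (3) cannot settle before some node has made $Q/(\alpha L)$ updates.*

The bounds do not depend on the width or on how the local terms are parameterized. Part (c) holds for every schedule, so favorable timing does not help. The proof, in Appendix B, reads a solution of (4) off the equilibria.

### 4.2 Matching Energies

**Theorem 4.2.** *For every task $f$ and every connected graph, there is a node-wise energy GNN that computes $f$ with margin $1/6$ and has*
$$\kappa=O(D^2\mathcal A(f)).$$
*The energy is twice differentiable and has width $O(n(|\Sigma|+|Y|))$. Every node can read $f(x)$ as the index of the largest entry in a fixed block of its own embedding.*

Appendix C gives the construction. One node holds a convex function assembled from a solution of (4), and chains of springs join it to the other nodes. The friction term is what allows this function to be smooth.

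With identifiers, a linear message can copy each neighbor's embedding into a separate slot. The construction therefore has the message-and-update form of Solodova et al., provided that the update may be any convex function.

### 4.3 Inference under Partial Asynchrony

To turn Theorem 4.2 into a running time we need a rate for (3). The following one is obtained by the classical method of Bertsekas and Tsitsiklis (1989) and Tseng (1991); see Appendix A.

**Proposition 4.3.** *For an energy GNN with margin $\gamma$ and $0<\alpha\le1/(8Bd^2L)$, iteration (3) settles within time $O\big(\frac{B}{\alpha\mu}\log\frac{8\kappa}{\gamma}\big)$ under every schedule with delay bound $B$.*

**Corollary 4.4.** *Consider connected graphs with bounded degree and $D=O(\log n)$. Optimize over energy GNNs that compute $f$ with margin $1/6$.*

*(a) The least condition number, and the least synchronous settling time with $\alpha\le2/L$, both lie between $\Omega(\mathcal A(f))$ and $O(\mathcal A(f)\log^2n)$.*

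*(b) With $\alpha=1/(8Bd^2L)$, the least time that suffices to settle under all schedules lies between $\Omega(B^2\mathcal A(f))$ and $O(B^2\mathcal A(f)\log^3n)$.*

*For node-wise energy GNNs with margin $1/6$ on graphs of bounded diameter and arbitrary degree, the least condition number is $\Theta(\mathcal A(f))$.*

*Proof.* Combine Theorems 4.1 and 4.2 with Proposition 4.3 and the bound $\mathcal A(f)\le n$. Synchronous descent with $\alpha=1/L$ contracts distances by $1-1/\kappa$, so it settles in $O(\kappa)$ steps. For the lower bound in (b), update all nodes at times $B-1,2B-1,\dots$. ∎

## 5 Multi-Agent Tasks

We now evaluate $\mathcal A$ on concrete tasks and compare energy GNNs with two other architectures. The propositions are proved in Appendix E.

**Sums and thresholds.** Suppose the features are bits and the answer depends only on their sum $|x|$.

**Proposition 5.1.** *Let $f(x)=F(|x|)$ be nonconstant, and let $K=\max\{\min(j+1,n-j):F(j)\ne F(j+1)\}$. Then*
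$$\sqrt{nK/2}\le\operatorname{Adv}(f)\le\mathcal A(f)\le\sqrt{8nK}.$$

This gives $\Theta(\sqrt n)$ for OR, and $\Theta(n)$ for majority, parity and the exact sum. The last is the Sums task of Solodova et al. with an exact answer required. The solution of (4) uses forces that do not depend on the input, so it pays no friction.

**Following pointers.** Friction matters when some measurements determine which others are relevant. Let $m\ge2$, $r\ge1$, $q=2m^2$ and $\Sigma=\mathbb Z_q$. Group the nodes into blocks of size $m$, indexed by the vertices of a complete $q$-ary tree with $r$ levels. This tree is unrelated to the communication graph. Starting from the root block, the sum of the current block modulo $q$ selects the next block. Let $f_{r,m}$ be the parity of the sum of the block reached at level $r$.

**Proposition 5.2.** *We have $\operatorname{Adv}(f_{r,m})\le rm$ and*
$$\tfrac16\,m^{2-2^{1-r}}\le\mathcal A(f_{r,m})\le8r^2\,m^{2-2^{1-r}}.$$

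Successive rounds of adaptivity thus cost $m,\ m^{3/2},\ m^{7/4},\dots$, although for fixed $r$ only $O(m)$ features need to be read. Taking $r=\lceil\log_2\log_2m\rceil+1$ gives $\mathcal A\ge\operatorname{Adv}^{2-o(1)}$. Together with Proposition 5.1, this shows that no fixed power of $\operatorname{Adv}$ describes the optimal condition number.

**Quadratic energies.** The gain from general convex terms can also be quantified.

**Proposition 5.3.** *Fix $d$ and $\gamma$, let $\Sigma=\{0,1\}$, and suppose that every term of (1) is a polynomial of degree at most two in $H$. Computing parity or the exact sum with margin $\gamma$ requires $\kappa=\Omega(n^2)$. Computing OR requires $\kappa=\Omega(n)$.*

On the graphs of Corollary 4.4, general convex terms achieve $O(n\log^2n)$ and $O(\sqrt n\log^2n)$ respectively.

**Fixed-point GNNs.** The lower bounds are a cost of convex minimization, and asynchrony alone does not force them. Take a breadth-first spanning tree and put $\rho=1-1/(2D+2)$. Define the min-sum rule
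$$\sigma(a_1,\dots,a_k)=\Big(\prod_j\operatorname{sign}a_j\Big)\min(1,|a_1|,\dots,|a_k|),$$
with $\sigma()=1$. It is $1$-Lipschitz in the maximum norm. Give node $i$ two coordinates, updated by
$$a_i\leftarrow\rho\,(-1)^{x_i}\sigma(a_j:j\text{ a child of }i),\qquad b_i\leftarrow\rho\,b_{\operatorname{parent}(i)},$$
where the root uses $b_i\leftarrow\rho a_i$.

This map is a contraction in the maximum norm. Its dependencies are acyclic with depth at most $2D+2$, so it reaches its fixed point in time $O(BD)$ from any start. At the fixed point all coordinates lie in $[-1,1]$, and each $b_i$ has sign $(-1)^{|x|}$ and magnitude at least $1/4$. It therefore computes parity with margin $1/3$. On a bounded-degree expander it takes time $O(B\log n)$, compared with $\Omega(B^2n)$ in Corollary 4.4(b).

## 6 Related work

The closest limitations known for implicit GNNs concern range. Liu et al. (2022) show that influence decays exponentially with distance, and Bianchi (2026) relates range to the number of updates. Yang et al. (2021) compare fixed-point and energy-based parameterizations. Liu et al. (2025) characterize the maps that regular implicit operators express as the locally Lipschitz ones, a condition that every task on a finite domain satisfies. Loukas (2020) proves trade-offs between depth and width. Scaman et al. (2017) give lower bounds for decentralized optimization of a worst-case objective, whereas we let the designer choose the best objective for a task. None of these results gives a width-independent bound polynomial in $n$ for a fixed task on graphs of logarithmic diameter.

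Our characterization is modeled on the theorem of Reichardt (2009) that optimal span program witness size equals the general adversary bound. Oliveira and Pudlák (2017) extend monotone span programs to linear programs, measuring size rather than conditioning. Orsucci and Dunjko (2021) relate the conditioning of positive-definite linear systems to quantum query complexity. To our knowledge, program (4) and its connection to smooth convex energies are new.

Several tools are borrowed. Smoothing a maximum of affine functions to match prescribed gradients is the interpolation method of Taylor et al. (2017). Encoding inequality of letters as an inner product follows Lee et al. (2011). Proposition 5.3 combines Chebyshev iteration with the polynomial method of Nisan and Szegedy (1994).

## 7 Conclusion

At constant margin, one quantity governs the conditioning and the inference time of energy GNNs, up to factors depending on degree and diameter. It identifies tasks on which general convex terms improve quadratically on quadratic ones, and it shows where that improvement must stop.

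The results have several limitations. The lower bounds weaken polynomially with the margin, so they do not exclude fast inference followed by a very sensitive readout. They use all of $\Sigma^n$ and do not directly cover restricted input distributions or approximate regression. The time bounds take the worst initial state of norm at most $R$, and the asynchronous bounds assume the stated step size. The construction may have exponentially many affine pieces, and we make no claim that it can be learned. Finally, the factor $D^2$ leaves a polynomial gap on graphs such as chains and grids.

## A Proof of the Rate under Partial Asynchrony

Throughout the appendices we use three standard facts (Bauschke and Combettes, 2017).

**(F1)** If $e$ is convex and $L$-smooth, then $I-\alpha\nabla e$ is nonexpansive for $0<\alpha\le2/L$, and
$$e(Z')-e(Z)-\langle\nabla e(Z),Z'-Z\rangle\ge\tfrac1{2L}\|\nabla e(Z')-\nabla e(Z)\|^2.$$

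**(F2)** If $e$ and $e'$ are finite and convex and $e+e'$ is $L$-smooth, then $e$ is $L$-smooth. This holds because $\frac L2\|\cdot\|^2-e$ is convex.

**(F3)** For finite convex $\Phi_0$ and $c>0$, the Moreau envelope $\Phi(z)=\min_p\{\Phi_0(p)+\|z-p\|^2/(2c)\}$ is convex and $1/c$-smooth. If $G\in\partial\Phi_0(p)$, then $\nabla\Phi(p+cG)=G$.

Fix $x$, and write $E=E_x$ and $E^*=\min E$. For iteration (3) with $\alpha\le1/(8Bd^2L)$, put
$$\delta(t)=H(t+1)-H(t),\qquad S(t)=\sum_{s=t-2B}^{t-1}\|\delta(s)\|^2,$$
$$\Lambda(t)=E(H(t))-E^*+\frac1{16\alpha B}\sum_{s=t-2B}^{t-1}(s-t+2B+1)\|\delta(s)\|^2.$$

**Lemma A.1.** *We have $\Lambda(t+1)\le\Lambda(t)-\|\delta(t)\|^2/(2\alpha)$. In particular,*
$$\sum_{t\ge0}\|\delta(t)\|^2\le2\alpha\,(E(H(0))-E^*).\tag{5}$$

*Proof.* For an updating node, let $r_i$ be the sum in (3) minus $\nabla_{h_i}E(H(t))$. For other nodes let $r_i=0$. Block $k$ of any stale vector is within $m_k=\sum_{s=t-2B}^{t-1}\|\delta_k(s)\|$ of $h_k(t)$. By (F2) and Cauchy–Schwarz,
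$$\|r\|^2\le L^2d\sum_i\sum_{j\in N_i}\sum_{k\in N_j}m_k^2\le2BL^2d^3S(t).\tag{6}$$
Smoothness and the inequality $|\langle r,\delta\rangle|\le\|\delta\|^2/(4\alpha)+\alpha\|r\|^2$ give
$$E(H(t+1))-E(H(t))\le-\Big(\frac3{4\alpha}-\frac L2\Big)\|\delta(t)\|^2+\alpha\|r\|^2\le-\frac{11\|\delta(t)\|^2}{16\alpha}+\frac{S(t)}{32\alpha B}.$$
The remaining part of $\Lambda$ changes by $(2B\|\delta(t)\|^2-S(t))/(16\alpha B)$. Adding the two changes proves the first claim, and summing over $t$ proves (5). ∎

*Proof of Proposition 4.3.* Let $t'=t+2B$ and $W=\sum_{s=t}^{t+3B-1}\|\delta(s)\|^2$. Each node updates during $[t',t'+B-1]$, using values from $[t,t+3B-1]$. Compare one such update per node with the gradient at $H(t')$, as in (6). This gives
$$\|\nabla E(H(t'))\|^2\le2W/\alpha^2+6BL^2d^3W\le3W/\alpha^2.$$
Strong convexity and Lemma A.1 then yield
$$\Lambda(t+3B)\le\Lambda(t')\le\frac{3W}{2\alpha^2\mu}+\frac W{8\alpha}\le\frac{2W}{\alpha^2\mu}\le\frac4{\alpha\mu}\big(\Lambda(t)-\Lambda(t+3B)\big).$$
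So $\Lambda$ decreases by a factor $1+\alpha\mu/4$ every $3B$ steps. The claim follows from $\Lambda(0)\le2LR^2$ and $\Lambda(t)\ge\frac\mu2\|H(t)-H^x\|^2$. ∎

## B Proof of the Lower Bounds

For $\beta>0$, let $J^x$ minimize $E_x+\frac\beta2\|\cdot\|^2$. Optimality and comparison with $H^x$ give
$$\|J^x\|\le R,\qquad\nabla E_x(J^x)=-\beta J^x,\qquad E_x(J^x)-E_x(H^x)\le\beta R^2/2.\tag{7}$$

**Lemma B.1.** *If $\|J^x-H^x\|\le\gamma R/4$ for all $x$, then $\mathcal A(f)\le64d^6\gamma^{-2}(1+L/\beta)$.*

*Proof.* Divide the embeddings by $R$ and the regularized energy by $(L+\beta)R^2$. Call the result $\tilde E_x$, and keep the name $J^x$ for its minimizer. It is $1$-smooth, and its added quadratic term has coefficient $\beta'=\beta/(L+\beta)$. Moreover $\|J^x\|\le1$, and $\|J^x-J^y\|\ge\gamma/2$ whenever $f(x)\ne f(y)$.

Subtract from each convex term its tangent at zero, to obtain
$$\tilde E_x(H)-\tilde E_x(0)=\langle b^x,H\rangle+\tilde\Psi(H)+\sum_i\tilde e_i(H;x)+\tfrac{\beta'}2\|H\|^2.\tag{8}$$
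The functions $\tilde\Psi$ and $\tilde e_i$ are convex and $1$-smooth, and they vanish at zero together with their gradients.

*Step 1: the linear term.* Since $b^x=\nabla\tilde E_x(0)$ and $\nabla\tilde E_x(J^x)=0$, we have $\|b^x\|\le1$. The block $b_i^x$ depends only on the features in $M_i=\bigcup_{k\in N_i}N_k$. These sets have size at most $d^2$ and satisfy $j\in M_i\Leftrightarrow i\in M_j$.

Let $c_i=\max_x\|b_i^x\|$. Greedily color the nodes with $d^4$ colors so that nodes of the same color have disjoint sets $M_i$. All feature combinations are allowed, so a single input attains every maximum $c_i$ in a color class. Each class therefore contributes at most one to $\sum_i c_i^2$, and $\|c\|\le d^2$.

*Step 2: the local terms.* Put
$$g_i^x=\nabla\tilde e_i(J^x;x),\qquad w_x(i)=\|g_i^x\|,\qquad a_x(i)=\|J^x_{N_i}\|.$$
Then $w_x(i)\le a_x(i)$ and $\|a_x\|\le\sqrt d$. For inputs $x,y$ define
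$$\Gamma_i=\tilde e_i(J^y;y)-\tilde e_i(J^x;x)-\langle g_i^x,J^y-J^x\rangle.$$
If $x$ and $y$ agree on $N_i$, then (F1) gives $\Gamma_i\ge\frac12(w_x(i)-w_y(i))^2$. Otherwise, apply (F1) with one of the two points at zero:
$$\tilde e_i(J^y;y)\ge\tfrac12w_y(i)^2,\qquad\langle g_i^x,J^x\rangle-\tilde e_i(J^x;x)\ge\tfrac12w_x(i)^2.$$
Since $g_i^x$ is supported on $N_i$, in this case
$$\Gamma_i\ge\tfrac12(w_x(i)-w_y(i))^2-w_x(i)a_y(i).$$

*Step 3: summation.* Let $\phi_x=\tilde E_x(J^x)-\tilde E_x(0)$. As $\nabla\tilde E_x(J^x)=0$, we may subtract $\langle\nabla\tilde E_x(J^x),J^y-J^x\rangle$ from $\phi_y-\phi_x$ and expand using (8). The contribution of $\tilde\Psi$ is nonnegative by convexity, so
$$\phi_y-\phi_x\ge\langle b^y-b^x,J^y\rangle+\sum_i\Gamma_i+\tfrac{\beta'}2\|J^y-J^x\|^2.$$
Write $w'_x=w_x+2c$, which has norm at most $3d^2$, and $I=\bigcup_{j\in\Delta(x,y)}M_j$. Outside $I$, both $b_i$ and $\tilde e_i$ are the same for $x$ and $y$. Steps 1 and 2 therefore give
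$$\sum_{i\in I}w'_x(i)a_y(i)+\phi_y-\phi_x\ge\tfrac12\|w'_x-w'_y\|^2+\tfrac{\beta'\gamma^2}8[f(x)\ne f(y)].\tag{9}$$

*Step 4: a solution of (4).* Let $V_x(j)$ and $U_x(j)$ be the norms of the restrictions of $w'_x$ and $a_x$ to $M_j$. By Cauchy–Schwarz, the sum in (9) is at most $\sum_{j\in\Delta(x,y)}V_x(j)U_y(j)$. Each node lies in at most $d^2$ sets $M_j$, so
$$\|V_x\|\le3d^3,\qquad\|U_x\|\le d^{3/2},\qquad\|V_x-V_y\|^2\le d^2\|w'_x-w'_y\|^2.$$
Set $v=V/(4d^4)$, $u=U/(2d^2)$ and $\psi=\phi/(8d^6)$. Dividing (9) by $8d^6$ yields (4) with $\lambda=\beta'\gamma^2/(64d^6)$. ∎

*Proof of Theorem 4.1.* In each case we choose $\beta$ so that Lemma B.1 applies. We use $\gamma\le2$ to collect the powers of $\gamma$.

(a) Take $\beta=\gamma\mu/4$. By (7), $\|J^x-H^x\|\le\|\nabla E_x(J^x)\|/\mu\le\gamma R/4$. The lemma gives $\mathcal A(f)\le64d^6\gamma^{-2}(1+4\kappa/\gamma)$, and $\kappa\ge1$.

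(b) Take $\beta=\gamma/(8\alpha T)$ and start at $J^x$. The first step has length at most $\alpha\beta R$, and by (F1) later steps are no longer. The iterate thus moves at most $\gamma R/8$. It ends within $\gamma R/8$ of $H^x$, so the lemma gives
$$\mathcal A(f)\le64d^6\gamma^{-2}(1+8\alpha LT/\gamma).$$
To absorb the term $1$, start at zero on an input with $\|H^x\|=R$. The iterate moves at most $\alpha LTR$ and must move at least $3R/4$. Hence $\alpha LT\ge3/4$.

(c) Suppose the iteration settles when no node has made more than $T$ updates. By (5) and Cauchy–Schwarz at each node, its squared displacement is at most
$$2\alpha T\,(E_x(H(0))-E_x(H^x)).$$
Take $\beta=\gamma^2/(64\alpha T)$ and start at $J^x$. By (7) the displacement is at most $\gamma R/8$, so the lemma gives
$$\mathcal A(f)\le64d^6\gamma^{-2}(1+64\alpha LT/\gamma^2).$$
Starting at zero as in (b), the initial energy gap is at most $LR^2/2$. This forces $\alpha LT\ge9/16$. ∎

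## C Construction of the Matching Energy

For a letter $a\in\Sigma$ with one-hot vector $\mathbf 1_a$, define $\xi_a=(1,\mathbf 1_a)$ and $\eta_a=(1,-\mathbf 1_a)$. Both have squared norm two, and
$$\langle\eta_a,\xi_b\rangle=[a\ne b],\qquad\langle\eta_a,\eta_b\rangle=2-[a\ne b].\tag{10}$$
Take an optimal solution of (4). Its value satisfies $\lambda\le1$, by the elementary first part of Appendix D. Put $\nu=\lambda/2$ and $s_x=\mathbf 1_{f(x)}/\sqrt n$.

**Variables.** For each node $i$, fix a walk of exactly $D$ steps that follows a shortest path from node 1 to $i$ and then stays at $i$. Its $k$th vertex stores a vector
$$z_{i,k}=(z'_{i,k},z''_{i,k})\in\mathbb R^{1+|\Sigma|}\times\mathbb R^Y,\qquad k=0,\dots,D.$$
Node $i$ also stores an output $o_i\in\mathbb R^Y$. No node stores more than $n+D+1$ of these vectors, which gives the stated width.

**Energy.** Define $G^x=(G_i^x)_i$ by $G_i^x=-(v_x(i)\eta_{x_i},\ \nu s_x)$. Let $\Phi$ be the Moreau envelope, with $c=1/3$, of $\max_x\ell_x$, where
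$$\ell_x(p)=\langle G^x,p\rangle+\|v_x\|^2+\psi_x.$$
Let $\varphi(z;a)=\frac34\langle\eta_a,z'\rangle^2+\frac\nu2\|z''\|^2$, and set
$$E^0_x=\Phi\big((z_{i,0})_i\big)+\sum_i\Big(\frac{3D}2\sum_{k=1}^D\|z_{i,k}-z_{i,k-1}\|^2+\varphi(z_{i,D};x_i)+\frac\nu2\Big\|\frac{o_i}{\sqrt D}-z''_{i,D}\Big\|^2\Big).$$
The final energy is $E_x=E_x^0+\frac\beta2\|H\|^2$, with $\beta=\nu/(800D)$.

Every term is convex and belongs to a single node or edge. The feature $x_i$ appears only in a term of node $i$, so the energy is node-wise. Adding the smoothness constants of the five kinds of term gives $L\le3+12D+3+1+1\le20D$. Hence
$$\kappa\le20D/\beta=32000\,D^2\mathcal A(f).$$

**A minimizer of $E^0_y$.** For an input $y$, put
$$w_i^y=\big((u_y(i)+v_y(i))\xi_{y_i}+\tfrac13v_y(i)\eta_{y_i},\ s_y\big).$$
Let $Z^y$ be the state with
$$z_{i,k}=w_i^y-\frac{D-k}{3D}G_i^y,\qquad o_i=\sqrt D\,s_y.$$
By (10), $\nabla\varphi(w_i^y;y_i)=-G_i^y$. The springs contribute gradient $G_i^y$ at $z_{i,D}$, gradient $-G_i^y$ at $z_{i,0}$, and zero in between. The output terms have zero gradient. So $Z^y$ is a minimizer once we show that $\nabla\Phi(w^y-G^y/3)=G^y$.

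By (F3), it suffices to show that $\ell_y$ attains the maximum at $p^y=w^y-2G^y/3$. This point has blocks
$$p_i^y=\big((u_y(i)+v_y(i))\xi_{y_i}+v_y(i)\eta_{y_i},\ (1+2\nu/3)s_y\big).$$
Write $\nu'=\nu(1+2\nu/3)$, and note that $\nu'\le\lambda$. Equation (10) gives
$$-\langle G^x,p^y\rangle=\sum_{i\in\Delta(x,y)}v_x(i)u_y(i)+2\langle v_x,v_y\rangle+\nu'[f(x)=f(y)].$$
Therefore
$$\ell_y(p^y)-\ell_x(p^y)=\sum_{i\in\Delta(x,y)}v_x(i)u_y(i)+\psi_y-\psi_x-\|v_x-v_y\|^2-\nu'[f(x)\ne f(y)],$$
which is nonnegative by (4).

**The minimizer of $E_y$.** For each $k$, orthogonality of $\xi_a$ and $\eta_a$ gives
$$\sum_i\|z_{i,k}\|^2\le8+8/9+(7/6)^2\le11$$
at $Z^y$. Hence $\|Z^y\|^2\le11(D+1)+D\le25D$.

Let $\dot o_i$ and $\dot z_i''$ be the deviations of $o_i$ and $z''_{i,D}$ from their values in $Z^y$. Bound every term of $E_y^0$ below by its tangent at $Z^y$, but keep the exact remainders of the quadratics with coefficient $\nu$. This gives
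$$E_y^0(H)-E_y^0(Z^y)\ge\frac\nu2\sum_i\Big(\|\dot z_i''\|^2+\big\|\dot o_i/\sqrt D-\dot z_i''\big\|^2\Big)\ge\frac\nu{4D}\sum_i\|\dot o_i\|^2.$$
Since $E_y(H^y)\le E_y(Z^y)$, at $H^y$ we obtain
$$\|H^y\|\le5\sqrt D,\qquad\sum_i\|\dot o_i\|^2\le50\beta D^2/\nu=D/16.$$

The energy is invariant under permuting the index $i$ in the tuples $((z''_{i,k})_k,o_i)$ while leaving $z'$ fixed. Its minimizer is unique, so all the $o_i$ coincide. Thus, at every node,
$$\big\|o_i-\sqrt{D/n}\,\mathbf 1_{f(y)}\big\|\le\tfrac14\sqrt{D/n}.$$
The largest entry of $o_i$ therefore has index $f(y)$, and the margin is at least $(\sqrt2-\frac12)/5>\frac16$.

Finally, convolve $\Phi$ with a narrow smooth probability density of compact support. This preserves convexity and the smoothness bound, and it makes the energy twice differentiable. Since $\Phi$ is Lipschitz, the change in the energy is uniformly small, so the finitely many minimizers move arbitrarily little. The readout and the strict margin inequality survive. This proves Theorem 4.2. ∎

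## D Comparison with the Positive Adversary Bound

**Lower bound.** Cauchy–Schwarz gives $\operatorname{Adv}(f)\ge1$. Given a solution of (4), choose distributions with $p_x(i)\ge(u_x(i)^2+v_x(i)^2)/2$. For $f(x)\ne f(y)$, add the constraints for $(x,y)$ and $(y,x)$:
$$2\lambda\le\sum_{i\in\Delta(x,y)}\big(v_x(i)u_y(i)+u_x(i)v_y(i)\big)\le2\sum_{i\in\Delta(x,y)}\sqrt{p_x(i)p_y(i)}.$$
Hence $\operatorname{Adv}(f)\le\mathcal A(f)$.

**Upper bound.** We build an energy of the form (1) with $d=1$ and apply Theorem 4.1(a), which allows $\Psi$ to be global. Let $p$ attain $\operatorname{Adv}(f)$, and put $\nu=1/\operatorname{Adv}(f)$ and $c=\nu/112$. The variables are $H=(z,s)$, with $z_i\in\mathbb R^{1+|\Sigma|}$ at node $i$ and $s\in\mathbb R^Y$ at node 1. Let $\Phi$ be the Moreau envelope, with parameter $c$, of $\max_x\ell_x$, where now
$$\ell_x(H)=-\sum_i\sqrt{p_x(i)}\,\langle\eta_{x_i},z_i\rangle-\nu\langle\mathbf 1_{f(x)},s\rangle.$$
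Define
$$E_x(H)=\Phi(H)+\frac\nu2\|s\|^2+\frac1{2c}\sum_i\langle\eta_{x_i},z_i\rangle^2+\frac c2\|H\|^2.$$
Its condition number is $O(c^{-2})=O(\operatorname{Adv}(f)^2)$.

At the point $z_i=\sqrt{p_x(i)}\,\xi_{x_i}$, $s=\mathbf 1_{f(x)}$, every $\ell_y$ is at most $-\nu$. So $\min E_x\le-\nu/2+3c/2$.

On the other hand, $\|\nabla\ell_x\|^2\le3$ implies $\Phi\ge\ell_x-3c/2$. Completing squares then gives, for all $H$,
$$E_x(H)\ge\frac\nu2\|s-\mathbf 1_{f(x)}\|^2+\frac c2\|H\|^2-\frac\nu2-2c.$$
The minimizer thus satisfies $\nu\|s-\mathbf 1_{f(x)}\|^2+c\|H\|^2\le7c$. It follows that $\|s-\mathbf 1_{f(x)}\|\le1/4$ and $R\le\sqrt7$, so the margin is at least $1/3$. Theorem 4.1(a) completes the proof of Proposition 3.2. ∎

## E Proofs for the Multi-Agent Tasks

### E.1 Sums and Thresholds

**Lower bound.** Let $j$ attain the maximum in the definition of $K$. Choose a uniform pair $x,y$ of weights $j$ and $j+1$ that differ in a single position $i$. For optimal $p$, Cauchy–Schwarz gives
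$$\frac1{\operatorname{Adv}(f)}\le\mathbb E\sqrt{p_x(i)p_y(i)}\le\frac1{\sqrt{(n-j)(j+1)}}\le\sqrt{\frac2{nK}}.$$

**Upper bound.** Let $v_x(i)=1/\sqrt n$. Let $u_y(i)$ be $1/\sqrt{2|y|}$ if $y_i=1$, and $1/\sqrt{2(n-|y|)}$ if $y_i=0$. Put
$$a(x)=\min(|x|,K),\quad b(x)=\min(n-|x|,K),\quad\lambda=1/\sqrt{8nK},\quad\psi_x=-\lambda(a(x)+b(x)).$$
By the definition of $K$, the pair $(a(x),b(x))$ determines $f(x)$.

Constraint (4) is immediate when $|x|=|y|$. Suppose $l=|x|<|y|=k$. At least $k-l$ positions have $x_i=0$ and $y_i=1$, so
$$\sum_{i\in\Delta(x,y)}v_x(i)u_y(i)\ge\frac{k-l}{\sqrt{2nk}}\ge\frac{a(y)-a(x)}{\sqrt{2nK}}=2\lambda(a(y)-a(x)).$$
The second inequality is clear for $k\le K$. For $k>K$ it holds because $(k-l)/\sqrt k$ increases with $k$.

The left side of (4) is therefore at least $\lambda\big(a(y)-a(x)+b(x)-b(y)\big)$. Both differences are nonnegative integers, and one of them is positive if $f(x)\ne f(y)$. The case $l>k$ follows by exchanging zeros and ones. ∎

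### E.2 Following Pointers

Let $P_1(x),\dots,P_r(x)$ be the blocks visited on input $x$. Two inputs with different answers differ inside a block that both visit. Uniform distributions on the visited blocks therefore give $\operatorname{Adv}(f_{r,m})\le rm$.

**Lower bound.** Take a solution of (4). For uniform $x$, let $V_k^2=\mathbb E\|v_x|_{P_k(x)}\|^2$. Fix $k$, choose $j$ uniformly in $P_k(x)$, and obtain $y$ by resampling $x_j$.

Then $P_k(y)=P_k(x)$, and the triples $(x,y,j)$ and $(y,x,j)$ have the same distribution. The potentials cancel on averaging (4), and Cauchy–Schwarz gives
$$V_k/m\ge\mathbb E[v_x(j)u_y(j)]\ge\mathbb E\|v_x-v_y\|^2+\lambda\Pr[f(x)\ne f(y)].\tag{11}$$
For $k=r$, this says $\lambda\le2V_r/m$.

For $k<r$, the block $P_{k+1}(y)$ is uniform among $q$ disjoint blocks, conditionally on $x$. Hence $\mathbb E\|v_x|_{P_{k+1}(y)}\|^2\le1/q$. Restrict $v_x-v_y$ to this block and use the triangle inequality in $L^2$. With (11), this gives
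$$V_{k+1}\le q^{-1/2}+\sqrt{V_k/m},\qquad\text{so}\qquad mV_{k+1}\le1+\sqrt{mV_k}.$$
Since $mV_1\le m$, induction gives $mV_k\le3m^{2^{1-k}}$. Thus $\lambda\le6m^{2^{1-r}-2}$.

**Upper bound.** Put $a_k=m^{2^{1-k}-1}/(4r^{3/2})$. On $P_k(x)$ set $v_x(i)=a_k/\sqrt m$ and $u_x(i)=1/\sqrt{rm}$. Set all other entries, and $\psi$, to zero. Both vectors have norm at most one.

If $y$ agrees with $x$ on every block that $x$ visits, then $v_x=v_y$ and $f(x)=f(y)$, so (4) holds. Otherwise let $k$ be the first level at which they differ on $P_k(x)=P_k(y)$. Then
$$\sum_{i\in\Delta(x,y)}v_x(i)u_y(i)\ge\frac{a_k}{m\sqrt r}=\frac{m^{2^{1-k}-2}}{4r^2},\qquad\|v_x-v_y\|^2\le2\sum_{l>k}a_l^2\le\frac{m^{2^{1-k}-2}}{8r^2}.$$
So (4) holds with $\lambda=m^{2^{1-r}-2}/(8r^2)$. ∎

### E.3 Quadratic Energies

Write $\nabla E_x(H)=Q_xH+b^x$. The entries of $Q_x$ and $b^x$ are polynomials of degree at most $d$ in the bits $x$, and the spectrum of $Q_x$ lies in $[\mu,L]$.

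A scaled Chebyshev polynomial $\pi$ of degree $m=\lceil\frac12\sqrt\kappa\ln(8/\gamma)\rceil$ has $\pi(0)=1$ and $|\pi|\le\gamma/4$ on $[\mu,L]$. Define
$$P(x)=(I-\pi(Q_x))H^x=-\tilde\pi(Q_x)b^x,\qquad\tilde\pi(z)=\frac{1-\pi(z)}z.$$
Then $P$ is a vector of polynomials of degree at most $dm$, and $\|P(x)-H^x\|\le\gamma R/4$. Consequently $\|P(x)\|\le3R/2$, and inputs with different answers have $\|P(x)-P(y)\|\ge\gamma R/2$.

For parity and the exact sum, flipping any bit changes the answer. Let $x^{(j)}$ be $x$ with bit $j$ flipped. Parseval's identity on the cube gives
$$\frac{n\gamma^2R^2}4\le\sum_j\mathbb E\|P(x)-P(x^{(j)})\|^2=4\sum_{S}|S|\,\|\hat P(S)\|^2\le9dmR^2.$$
Thus $m=\Omega(n)$ and $\kappa=\Omega(n^2)$.

For OR, average $\|P(x)-P(0)\|^2/R^2$ over inputs of weight $k$. By symmetrization, the result is a polynomial $g(k)$ of degree at most $2dm$. It satisfies $g(0)=0$, $g(1)\ge\gamma^2/4$, and $0\le g(k)\le9$ for $k=0,\dots,n$.

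We use the following bound from Nisan and Szegedy (1994). If a real polynomial takes values in $[0,b]$ at $0,\dots,n$, and its derivative has magnitude at least $a$ somewhere in $[0,n]$, then its degree is at least $\sqrt{an/(a+b)}$. Applying this with $a=\gamma^2/4$ and $b=9$ gives $m=\Omega(\sqrt n)$, and hence $\kappa=\Omega(n)$. ∎
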